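# Exact optimality of sign-change sampling in the second stage of risk estimation with two symmetric performance levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The OCBA-2S procedure of Wang, Xu, Hu and Chen estimates the fraction of scenarios in which the best decision exceeds a threshold. It allocates replications by a score derived from a one-step Chebyshev bound. We ask whether this score ever gives exactly the best allocation. Suppose that the decisions in a scenario perform at two levels placed symmetrically about the threshold, with normal or other mirror-symmetric noise, and that the scenario's budget is fixed in advance. We prove that always simulating the decision with the largest cumulative evidence is then the most informative rule, in Blackwell's sense, about whether the threshold can be exceeded. This holds for every budget, number of decisions and exchangeable prior, and it yields an exactly minimax test. For normal outputs with known variances, two of the three cases of the OCBA-2S score coincide with this rule. The third case can make the error probability decay more slowly than any exponential. Once it is replaced, the fully sequential procedure attains the minimax error exponent over normal configurations with known variances and means separated from the threshold.

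*Keywords:* Simulation; Two-stage simulation optimization; Risk measure; Comparison of experiments; Computing budget allocation

## 1. Introduction

Many risk assessments must allow for the response of a manager. A hospital, for example, can redistribute its beds once the mix of arriving patients is known. The relevant risk is then the fraction of patient mixes for which the best distribution of beds crosses a service threshold. With $n$ scenarios, this fraction is

$$
P^*=\frac1n\sum_{i=1}^n I_i,\qquad I_i=\mathbb I\Big\{\max_{j\le k_i}Y(x_{ij};\omega_i)>\alpha_0\Big\},\tag{1}
$$

where the mean performance $Y(x_{ij};\omega_i)$ of decision $x_{ij}$ in scenario $\omega_i$ must be simulated.

Wang, Xu, Hu, & Chen (2023) observe that the second stage only has to determine $I_i$, and need not find the best decision. Their procedure, OCBA-2S, extends the sign-change rule of Broadie, Du, & Moallemi (2011). They prove consistency and report large savings in experiments. Their score looks one replication ahead and replaces a probability by an upper bound, so one would expect a dynamic program to do better. This paper asks whether it does.

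Several literatures study whether some alternative exceeds a threshold. Liu et al. (2019) derive a budget allocation for power grids. Kaufmann, Koolen, & Garivier (2018) and Li & Cheung (2026) treat fixed confidence, with guarantees that are asymptotic or tight up to logarithms. For a fixed budget, Castro (2014) bounds the minimax risk of the two-level normal problem from below, in a model that also allows fractional replications. Degenne (2023) shows that no algorithm matches the best static allocation on all instances. Locatelli, Gutzeit, & Carpentier (2016) classify every alternative, with an error exponent that is optimal up to a constant factor. For general active testing, Nitinawarat, Atia, & Veeravalli (2013) bound the best exponent. Komiyama, Tsuchiya, & Honda (2022) and Vijayan (2025) characterize it through games that generally have to be solved numerically.

Exact results are known for other objectives. In bandits with two types of arms, playing the most promising arm maximizes expected reward (Feldman, 1962; Rodman, 1978; Banks & Sundaram, 1992). The closest result is that of Castañón (1995), who locates a single target known to be present. Under a symmetry condition, examining either of the two most likely locations is optimal at every finite horizon. Such results are delicate: following the leader can fail to be optimal for locating a target even with Brownian observations (Ernst, Rogers, & Zhou, 2020). We know of no published exact solution, for normal replications and a finite budget, to the problem of deciding whether any target is present.

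Our main contribution is such a solution. In a symmetric two-level model with a fixed budget per scenario, simulating the leading decision is optimal for every budget, exchangeable prior and loss (Theorem 4.5). The difficulty is that one replication can lift a trailing decision past the leader, so two consecutive replications cannot simply be exchanged. We instead exchange whole blocks of replications, as in Gittins & Jones (1974), and prove a random walk inequality that handles a deadline falling inside the blocks.

The theorem also gives a lower bound for procedures that allocate adaptively across scenarios. For normal outputs with known variances and an indifference zone, a simplified OCBA-2S attains the resulting minimax exponent (Theorem 4.8). The original procedure can have exponent zero (Proposition 4.9).

Section 2 formulates the problem and Section 3 presents the procedure. Section 4 contains the proofs, Section 5 gives two examples, and Section 6 concludes.

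## 2. Problem formulation

There are $N=\sum_i k_i$ pairs of a scenario and a decision. All replications are independent. We standardize each output of pair $(i,j)$ by subtracting $\alpha_0$ and dividing by its standard deviation, which is known unless stated otherwise. Let $\mu_{ij}$ be the mean of a standardized output, and call the decision *good* if $\mu_{ij}>0$ and *bad* otherwise.

Let $S_{ij}$ be the sum of the $m_{ij}$ standardized outputs observed so far, and put $M_i=\max_jS_{ij}$. A decision attaining this maximum is a *leader* of scenario $i$. The *leader rule* always simulates a leader, breaking ties uniformly at random.

We use two models.

**Assumption A (two symmetric levels).** For each scenario $i$ there are $\delta_i>0$, a nondegenerate symmetric law $Q_i$ with $\kappa_i=\int e^{\delta_i z}Q_i(dz)<\infty$, and unknown signs $\theta_{ij}\in\{-1,1\}$ such that the outputs of pair $(i,j)$ have law

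$$
\kappa_i^{-1}e^{\theta_{ij}\delta_i z}\,Q_i(dz).
$$

Here $I_i=0$ exactly when $\theta_i=-\mathbf 1$. The assumption covers normal outputs with means $\pm\delta_i$, and Bernoulli outputs with success probabilities $p$ and $1-p$. It covers any two mutually absolutely continuous laws that are mirror images, once each output is replaced by its log-likelihood ratio.

**Assumption B (normal indifference zone).** The outputs of pair $(i,j)$ are normal with mean $\mu_{ij}$ and variance one. The means are arbitrary subject to $|\mu_{ij}|\ge\delta>0$.

Allocation rules may be randomized and may use past outputs. They begin with $m_0\ge0$ replications of every pair, which count toward the budget. Taking $m_0=0$ imposes no restriction.

## 3. A leader-based computing budget allocation procedure

OCBA-2S starts from the approximate probability of sign change

$$
APSC_{ij}=(1+S_{ij}^2)^{-1}.
$$

With $\hat J_i=\{j:S_{ij}>0\}$, it simulates the pair with the largest revised score $RPSC_{ij}$, defined in three cases.

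- If $|\hat J_i|=0$, every decision has score $APSC_{ij}$.
- If $|\hat J_i|=1$, the member of $\hat J_i$ has score $APSC_{ij}$ and the others have score zero.
- If $|\hat J_i|>1$, decisions outside $\hat J_i$ have score zero, and for $j\in\hat J_i$,

$$
RPSC_{ij}=\frac{APSC_{ij}}{\sum_{l\in\hat J_i}APSC_{il}}\prod_{l\in\hat J_i}APSC_{il}.\tag{2}
$$

In the first two cases, the highest score in a scenario belongs to a leader and equals $(1+M_i^2)^{-1}$. In the third case it belongs to the *smallest* positive sum. Treating all three cases like the first two gives the following procedure.

**Algorithm 1 (Leader-2S).**

> **INPUT:** the total budget $T$ and the initial sample size $m_0$.
>
> **INITIALIZE:** Simulate every pair $m_0$ times.
>
> **LOOP:** While budget remains, choose a scenario minimizing $|M_i|$ and simulate one of its leaders.
>
> **OUTPUT:** $\hat P^*=n^{-1}\sum_i\mathbb I\{M_i>0\}$.

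Under OCBA-2S, a scenario with $|\hat J_i|\le1$ keeps that property. Case (2) can therefore arise only from the initial replications. With known variances and $m_0=0$, the two procedures coincide.

## 4. Analysis of algorithm

We first compare two ways of running a leader and a trailing decision. Let $A$ and $B$ be independent random walks with a common step law that is symmetric, integer valued and finitely supported. They start from real numbers $a\ge b$, with $a-b$ an integer. Define

$$
\tau_A=\inf\{m\ge1:A_m<a\},\qquad \tau_B=\inf\{m\ge1:B_m<a\}.
$$

Both times refer to the level $a$. Order $AB$ runs $A$ for $\tau_A$ steps and then $B$ for $\tau_B$ steps. Order $BA$ runs the same blocks in the opposite order.

Fix a deadline $t\ge1$. Let $\nu_{AB}$ and $\nu_{BA}$ be the laws of

$$
(A_{t\wedge\tau_A},\,B_{t-t\wedge\tau_A})\quad\text{and}\quad(A_{t-t\wedge\tau_B},\,B_{t\wedge\tau_B}),
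$$

restricted to the event $\{t<\tau_A+\tau_B\}$. For a point $(z_1,z_2)$, write $s=z_1+z_2$ and $d=z_1-z_2$. According to whether the second block has begun,

$$
\begin{aligned}
\text{under }\nu_{AB}:&\quad z_2=b\ \text{ or }\ z_1<a\le z_2;\\
\text{under }\nu_{BA}:&\quad z_1=a\ \text{ or }\ z_2<a\le z_1.
\end{aligned}\tag{3}
$$

**Lemma 4.1.** *The measures $\nu_{AB}$ and $\nu_{BA}$ have the same $s$-marginal and the same $d$-marginal.*

**Proof 4.1.** Extend both orders by running $A$ after the two blocks. The walk to be moved is always determined by the past. Its step $\xi$ changes $s$ by $\xi$ and changes $d$ by $\xi$ or $-\xi$. By symmetry, each of $s$ and $d$ is a random walk with the given step law, under either order. On $\{\tau_A+\tau_B\le t\}$, both orders are at $(A_{t-\tau_B},B_{\tau_B})$ at time $t$. Subtracting this common part proves the lemma. $\square$

Next fix $u\in\mathbb R$ and $v\ge0$. Let $\mathcal C=\{(y_1,y_2):y_1+y_2\le u,\ y_1-y_2>v\}$, and for $t\ge0$ define

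$$
\begin{aligned}
p_t(a,b)&=P\{\tau_A\le t<\tau_A+\tau_B,\ (B_{t-\tau_A},A_{\tau_A})\in\mathcal C\},\\
q_t(a,b)&=P\{\tau_B\le t<\tau_A+\tau_B,\ (A_{t-\tau_B},B_{\tau_B})\in\mathcal C\}.
\end{aligned}
$$

**Lemma 4.2.** *If $2b>u-v$, then $p_t(a,b)\le q_t(a,b)$.*

**Proof 4.2.** Exchanging the walks shows that $p_t(a,a)=q_t(a,a)$ for all $a$ and $t$. We prove that, whenever $2a>u-v$,

$$
(q_t-p_t)(a+\tfrac12,\,b-\tfrac12)\ \ge\ (q_t-p_t)(a,b).\tag{4}
$$

Starting both walks at the midpoint of $a$ and $b$ and applying (4) repeatedly then proves the lemma.

Let $\tau'=\inf\{m\ge1:B_m\le a\}$, and let $p_t'$ and $q_t'$ be defined as $p_t(a,b)$ and $q_t(a,b)$, with $\tau'$ in place of $\tau_B$. We have $\tau'\le\tau_B$, with strict inequality exactly when $B_{\tau'}=a$. In that case $B$ starts afresh from $a$ at time $\tau'$. Put $\rho_m=P\{\tau'=m,\ B_m=a\}$.

Splitting the event that defines $p_t$ according to whether $t-\tau_A<\tau'$ gives

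$$
p_t(a,b)=p_t'+\sum_{m=1}^t\rho_m\,p_{t-m}(a,a).
$$

Every point of $\mathcal C$ has $2y_2<u-v<2a$, so the event that defines $q_t'$ forces $\tau'=\tau_B$. Splitting according to whether $\tau'=\tau_B$ therefore gives

$$
q_t(a,b)=q_t'+\sum_{m=1}^t\rho_m\,q_{t-m}(a,a).
$$

The two sums are equal, so $(q_t-p_t)(a,b)=q_t'-p_t'$.

Now consider the shifted walks $A+\frac12$ and $B-\frac12$. Because $B_m-a$ is an integer, their block lengths are $\tau_A$ and $\tau'$. The set $\mathcal C$ is closed under adding $(\frac12,-\frac12)$. Hence $q_t(a+\frac12,b-\frac12)\ge q_t'$ and $p_t(a+\frac12,b-\frac12)\le p_t'$, which proves (4). $\square$

Recall that $f$ is *supermodular* if $f(s',r')+f(s,r)\ge f(s',r)+f(s,r')$ whenever $s\le s'$ and $r\le r'$.

**Lemma 4.3.** *For every supermodular $f$ on $\mathbb R\times[0,\infty)$,*

$$
\int f(s,|d|)\,d\nu_{AB}\ \ge\ \int f(s,|d|)\,d\nu_{BA}.
$$

**Proof 4.3.** We use a standard reduction (see Tchen, 1980). On a finite grid, summation by parts writes $f$ as a function of $s$, plus a function of $r$, plus a nonnegative combination of indicators $\mathbb I\{s>u,\ r>v\}$ with $v\ge0$. By Lemma 4.1, it suffices to prove

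$$
\nu_{AB}\{s>u,\ |d|>v\}\ \ge\ \nu_{BA}\{s>u,\ |d|>v\}.\tag{5}
$$

*Case 1: $2b\le u-v$.* Let $E=\{s>u,\ |d|\le v\}$. On $E$ we have $2\min(z_1,z_2)=s-|d|>2b$, so $z_2\ne b$. Under $\nu_{AB}$, (3) then gives $z_1<a\le z_2$. Thus $d<0$ and $s=2z_1-d<2a-d$. Consequently,

$$
\begin{aligned}
\nu_{AB}(E)&\le\nu_{AB}\{-v\le d<0,\ 2a-d>u\}\\
&=\nu_{BA}\{-v\le d<0,\ 2a-d>u\}\ \le\ \nu_{BA}(E).
\end{aligned}
$$

The equality is Lemma 4.1. For the last inequality, (3) shows that under $\nu_{BA}$ the condition $d<0$ forces $z_1=a$, and hence $s=2a-d$. Since the $s$-marginals agree, (5) follows.

*Case 2: $2b>u-v$.* Let $E=\{s\le u,\ |d|>v\}$. On $E$ we have $\min(z_1,z_2)<b$.

Under $\nu_{AB}$ we always have $z_2\ge b$. So on $E$ the smaller coordinate is $z_1$, and the block of $A$ has ended. Thus $\nu_{AB}(E)=p_t(a,b)$. Under $\nu_{BA}$ we always have $z_1\ge a$, and the same reasoning gives $\nu_{BA}(E)=q_t(a,b)$.

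Lemma 4.2 now gives $\nu_{AB}(E)\le\nu_{BA}(E)$. Since the $d$-marginals agree, (5) follows. $\square$

Lemma 4.3 says that the leader's block should come first, wherever the deadline falls. This solves a general control problem.

**Proposition 4.4.** *Let $Q$ be a symmetric law with $\int e^{\delta|\xi|}Q(d\xi)<\infty$. Let $g:\mathbb R^k\to\mathbb R$ be continuous and permutation invariant, with $|g(z)|\le Ke^{\delta\|z\|_1}$. Suppose that*

$$
(s,r)\mapsto g\Big(\frac{s+r}2,\frac{s-r}2,z_3,\dots,z_k\Big)
$$

*is supermodular on $\mathbb R\times[0,\infty)$ for all $z_3,\dots,z_k$. At each of $T$ steps, a controller chooses a coordinate and adds to it an independent draw from $Q$. From every initial state, always choosing a largest coordinate maximizes the expected final value of $g$.*

**Proof 4.4.** Let $G_jf(z)=\int f(z+\xi e_j)Q(d\xi)$, and define $V_0=g$ and $V_t=\max_jG_jV_{t-1}$. Each $V_t$ is permutation invariant. By dynamic programming, it suffices to show that

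$$
G_1V_{t-1}(z)\ge G_2V_{t-1}(z)\quad\text{whenever }z_1=\max_jz_j.\tag{6}
$$

First suppose that $Q$ has finite support in $\mathbb Z$ and $z\in\mathbb Z^k$. We use induction on $t$. If $z_1=z_2$, equality holds by symmetry. Otherwise, regard the first two coordinates as the walks $A$ and $B$, with $a=z_1>b=z_2$. Follow either order by optimal play once both blocks are complete.

Order $BA$ begins with coordinate 2, and every later step in its blocks moves a largest coordinate. Indeed, each such step moves a walk that is at or above $a$, while all other coordinates are at most $a$. By the induction hypothesis, the value of this order is $G_2V_{t-1}(z)$. Order $AB$ begins with coordinate 1, so its value is at most $G_1V_{t-1}(z)$.

On $\{\tau_A+\tau_B\le t\}$, the two orders reach the same state at the same time. On the complement, Lemma 4.3 shows that $AB$ earns at least as much as $BA$. This proves (6). By scaling, (6) also holds on every lattice $l^{-1}\mathbb Z$.

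For general $Q$, let $[\xi]_l$ be $\xi$ clipped to $[-l,l]$ and rounded toward zero to a multiple of $1/l$. This map is odd and nondecreasing, satisfies $|[\xi]_l|\le|\xi|$, and converges to the identity. Let $G_j^l$ and $V_t^l$ correspond to the rounded steps.

We have $|V_t^l(z)|\le K_te^{\delta\|z\|_1}$ with $K_t$ independent of $l$. Induction on $t$ and dominated convergence give $G_j^lV_{t-1}^l(z^l)\to G_jV_{t-1}(z)$ whenever $z^l\to z$. Apply the lattice result at $z^l=([z_j]_l)_j$ and let $l\to\infty$. $\square$

We can now state the main result. For each scenario, let $\pi_i$ be any permutation-invariant law on $\{-1,1\}^{k_i}\setminus\{-\mathbf1\}$. Regard $I=(I_1,\dots,I_n)$ as the unknown parameter. Given $I$, let the vectors $\theta_i$ be independent, with $\theta_i=-\mathbf1$ if $I_i=0$ and $\theta_i\sim\pi_i$ if $I_i=1$.

**Theorem 4.5.** *Let Assumption A hold, and fix a budget $T_i\ge k_im_0$ for each scenario. Consider any procedure that spends $T_i$ replications in scenario $i$, chosen adaptively from that scenario's outputs. There is a randomized transformation, not depending on $I$, that turns the data of the leader rule with the same budgets into data with exactly the law produced by that procedure, for every $I$.*

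*Consequently, for every prior on $I$ and every loss for estimating $I$ or $P^*$, the leader rule has the smallest Bayes risk among these procedures.*

**Proof 4.5.** Given $I$, the data from different scenarios are independent. It therefore suffices to construct the transformation for one scenario, and we drop the index $i$.

We use Blackwell's criterion for two hypotheses on standard Borel spaces (Blackwell, 1953; Torgersen, 1991). One experiment can be transformed into another by a Markov kernel if and only if, for every $c\ge0$, its value of

$$
\sup_{0\le\phi\le1}\big(E_1\phi-cE_0\phi\big)\tag{7}
$$

is at least as large.

Fix an allocation rule, and take as reference measure the law of its data when every output has law $Q$. The likelihood of $\theta$ is then $\kappa^{-T}e^{\delta\langle\theta,S\rangle}$, where $S$ is the final vector of sums. Hence (7) equals $\kappa^{-T}E_Q\,g(S)$, where

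$$
g(z)=\Big(\sum_\theta\pi(\theta)e^{\delta\langle\theta,z\rangle}-c\,e^{-\delta\sum_jz_j}\Big)^+.
$$

This function is continuous, permutation invariant and of the growth required in Proposition 4.4.

Fix $z_3,\dots,z_k$ and put $s=z_1+z_2$ and $r=|z_1-z_2|$. Group the terms by $(\theta_1,\theta_2)$. By exchangeability, the groups $(1,-1)$ and $(-1,1)$ have equal coefficients, so

$$
g=\big(c_1e^{\delta s}+c_2\cosh(\delta r)+c_3e^{-\delta s}\big)^+,\qquad c_1,c_2\ge0.
$$

If $c_3\ge0$, then $g$ is a function of $s$ plus a function of $r$. If $c_3<0$, it is a convex function of the sum of a nondecreasing function of $s$ and a nondecreasing function of $r$. In both cases it is supermodular.

Proposition 4.4, applied conditionally on the initial replications, shows that the leader rule maximizes (7) for every $c$. $\square$

The allocation uses neither the prior, the loss nor the remaining budget. For normal outputs it does not use $\delta_i$ either. Only the final estimate depends on the model. There is also a version without a prior.

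**Corollary 4.6.** *Consider one scenario under Assumption A, with a fixed budget, and let $0<c\le1$. Use the leader rule, and declare $\hat I=1$ exactly when $\Lambda=k^{-1}\sum_je^{2\delta S_j}$ exceeds $c$. Among all allocation rules and tests, this minimizes*

$$
c\,P_{-\mathbf1}\{\hat I=1\}+\max_{\theta\ne-\mathbf1}P_\theta\{\hat I=0\}.\tag{8}
$$

**Proof 4.6.** Let $P_r$ be the law of the data when a uniformly chosen set of $r$ decisions is good. For any procedure, (8) is at least $cP_0\{\hat I=1\}+P_1\{\hat I=0\}$. Since $dP_1/dP_0=\Lambda$, Theorem 4.5 and the Neyman–Pearson lemma show that the stated procedure minimizes this lower bound.

It remains to show that the bound is an equality for that procedure. By symmetry, its probability of a miss at any $\theta$ with $r$ good decisions is $P_r\{\Lambda\le c\}$. The ratio $dP_r/dP_0$ is the $r$th elementary symmetric mean of the numbers $e^{2\delta S_j}$. By Maclaurin's inequality it is at most $\Lambda^r$, which is at most $\Lambda$ on $\{\Lambda\le c\}$. Thus $P_r\{\Lambda\le c\}\le P_1\{\Lambda\le c\}$. $\square$

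We now allow adaptive allocation across scenarios and turn to Assumption B. Define

$$
C=\sum_{i:I_i=0}k_i+\sum_{i:I_i=1}1,\qquad
\bar C=C+\max_{i:I_i=1}(k_i-1),\qquad
\gamma(x)=\frac{2\delta^2x}{(x+1)^2},
$$

where an empty maximum is zero. Thus $C$ is the number of signs that must be confirmed to establish $I$, and $C\le\bar C\le N$. The function $\gamma$ is decreasing on $[1,\infty)$.

For the analysis, multiply each output by the sign of its mean and cap the result from above at $\eta=\delta+\sqrt{2\log T}$. Let $R_{ij}(m)$ be the sum of the first $m$ such values for pair $(i,j)$. With $m_{ij}$ denoting the final sample sizes, put

$$
F_i=\sum_jR_{ij}(m_{ij}),\qquad
D_i=\max_j\ \max_{0\le m\le m'\le m_{ij}}\big(R_{ij}(m)-R_{ij}(m')\big),\qquad
\beta=(m_0+1)\eta.
$$

So $F_i$ measures net progress toward the correct signs, and $D_i$ is the largest setback.

**Lemma 4.7.** *If Leader-2S misclassifies some scenario, then*

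$$
\sum_iF_i\le(\bar C-1)\sum_iD_i+N\beta.
$$

**Proof 4.7.** Let $L$ be the largest value of $\min_i|M_i|$ from the end of initialization to time $T$. After initialization, a pair is simulated only when $|S_{ij}|\le L$. Hence every final $R_{ij}$ is at most $L+\beta$.

If $I_i=0$, this gives $F_i\le k_iL+k_i\beta$. If the scenario is misclassified, some final $R_{ij}$ is negative, and the bound improves by $L$.

Suppose that $I_i=1$. After initialization, a bad decision is simulated only when its sum is at least that of a good decision, which is at least $-D_i$. Its final $R_{ij}$ is therefore at most $D_i+\beta$.

When the rule leaves one decision for another in the same scenario, the sum it leaves is at most the new leader's sum. That is in turn at most the value at which the finished run began. So every decision except the one simulated last ends at or below its value after initialization. In particular, all good decisions but one have final $R_{ij}\le\beta$. Therefore

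$$
F_i\le L+(k_i-1)D_i+k_i\beta.
$$

If the scenario is misclassified, every good decision has final $R_{ij}\le0$, and this bound also improves by $L$.

Summing over scenarios gives

$$
\sum_iF_i\le(C-1)L+\sum_{i:I_i=1}(k_i-1)D_i+N\beta.
$$

It now suffices to show that $L\le D_i$ for a misclassified scenario $i$. At some time we had $|M_i|\ge L$.

- Suppose that $I_i=0$, so some bad decision ends above zero. Either $M_i\ge L$ at that time and a bad decision had risen by $L$, or $M_i\le-L$ and a bad decision later rose by $L$.
- Suppose that $I_i=1$, so all sums end at or below zero. If $M_i\le-L$ at that time, a good decision had fallen by $L$. If $M_i\ge L$, the leader was either bad and had risen by $L$, or good and later fell by $L$.

Capping only enlarges these setbacks, so $D_i\ge L$. $\square$

**Theorem 4.8.** *Let Assumption B hold, and let $T$ be the total budget.*

*(1) Leader-2S satisfies*

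$$
P\{\hat P^*\ne P^*\}\le\exp\{-\gamma(\bar C)T+O(\log T)\},
$$

*where the implied constant depends only on $N$, $m_0$ and $\delta$.*

*(2) Fix any pattern $I$, with its value of $C$. For every procedure and estimator, there is a configuration with means $\pm\delta$, whose pattern differs from $I$ in at most one scenario, at which*

$$
P\{\hat P^*\ne P^*\}\ge\frac1{C+1}\,\Phi\Big(-\sqrt{2\gamma(C)(T+C)}\Big).
$$

*Here $\Phi$ is the standard normal distribution function. In particular, the minimax error probability under Assumption B is $\exp\{-\gamma(N)T+O(\log T)\}$, and Leader-2S attains this rate.*

**Proof 4.8.** (1) Put $\lambda=2\delta/(\bar C+1)$ and $\gamma=\gamma(\bar C)$. Both $w=\lambda$ and $w=\bar C\lambda$ satisfy $w\delta-w^2/2=\gamma$. If $\xi$ is normal with variance one and mean at least $\delta$, then for either weight

$$
Ee^{-w\min(\xi,\eta)}\le e^{-\gamma}(1+1/T).
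$$

Indeed, the left side is largest when the mean is $\delta$. There $Ee^{-w\xi}=e^{-\gamma}$, $e^{-w\eta}\le e^{-\gamma}$ and $P\{\xi>\eta\}\le1/T$.

In each scenario, fix one decision and one interval of its replication indices, possibly empty. Give weight $\bar C\lambda$ to those replications and weight $\lambda$ to all others. Let $W$ be the weighted sum of the $T$ capped values. Each weight is known before its replication is observed, so $Ee^{-W}\le e^{1-\gamma T}$.

For the intervals that attain the $D_i$, we have $W=\lambda\sum_iF_i-(\bar C-1)\lambda\sum_iD_i$. By Lemma 4.7, an error implies that this is at most $\lambda N\beta$. There are at most $(N(T+1)^2)^n$ choices of intervals. Markov's inequality and a union bound give

$$
P\{\hat P^*\ne P^*\}\le\big(N(T+1)^2\big)^n\exp\{1+\delta N\beta-\gamma T\}.
$$

(2) Give one decision mean $\delta$ in each scenario with $I_i=1$, and give all other pairs mean $-\delta$. There are $C$ critical pairs whose change of sign changes $P^*$. Let $\varepsilon$ be the procedure's largest error probability over this configuration and its $C$ single changes.

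The other pairs have the same known law in all these configurations and carry no information. Reverse the sign of the outputs of the critical pairs whose original mean is $\delta$. The procedure then gives a test, for $C$ decisions, of $P_0$ (none is good) against $P_1$ (one uniformly chosen decision is good). It rejects when the estimate differs from the original $P^*$, and

$$
P_0\{\text{reject}\}+C\,P_1\{\text{accept}\}\le(C+1)\varepsilon.
$$

Increase the budget to $T'=(C+1)l$, where $l=\lceil T/(C+1)\rceil$, so that $T'\le T+C$. By Theorem 4.5 with $m_0=0$, the left side is at least its minimum under the leader rule, which is

$$
E_0\min\Big\{1,\sum_je^{2\delta S_j}\Big\}\ \ge\ P_0\Big\{\max_jS_j\ge0\Big\}.
$$

We split the budget in two, in the spirit of Berlekamp's (1964) bounds for coding with feedback. Under $P_0$, the successive outputs $Z_t$ are independent normals with mean $-\delta$ and variance one. At time $Cl$, the largest sum is at least the average of the sums. Each later output is added to a leader. Hence, at time $T'$,

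$$
\max_jS_j\ \ge\ \frac1C\sum_{t\le Cl}Z_t+\sum_{Cl<t\le T'}Z_t.
$$

The right side is normal with mean $-2\delta l$ and variance $T'/C$. It is nonnegative with probability $\Phi(-\sqrt{2\gamma(C)T'})$, which proves (2).

For the last statement, take $I=0$ in (2), so that $C=N$, and use $\gamma(\bar C)\ge\gamma(N)$ in (1). $\square$

Finally, we show that the product score (2) cannot be kept if exponential convergence is wanted.

**Proposition 4.9.** *Let Assumption B hold, with $I_1=I_2=0$ and $k_1=k\ge2$. Run OCBA-2S with known variances and $m_0\ge1$, or with sample variances and $m_0\ge2$. There is a constant $c>0$ such that, for all $T\ge Nm_0$,*

$$
P\{\hat P^*>P^*\}\ge\exp\{-cT^{1/k}\}.
$$

**Proof 4.9.** Let $\tilde S_{ij}$ be $S_{ij}$, divided by the sample standard deviation of the standardized outputs if sample variances are used. Then $APSC_{ij}=(1+\tilde S_{ij}^2)^{-1}$.

Let $E$ be the event that every partial sum outside scenario 1 has the sign of its mean, and that $|\tilde S_{21}|\le Km$ after every number $m\ge m_0$ of replications of pair $(2,1)$. A random walk with nonzero drift has positive probability of keeping the sign of its drift forever. Together with the strong law of large numbers, this gives $P(E)>0$ for a large fixed $K$. On $E$, we always have

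$$
RPSC_{21}\ge(1+K^2T^2)^{-1}\ge l^{-2k},\qquad l=\big\lceil(1+K^2T^2)^{1/(2k)}\big\rceil.
$$

Let $E'$ be the event that the first $\max(m_0,l)$ outputs of each decision in scenario 1 lie in $[1,2]$. It is independent of $E$, and $P(E\cap E')\ge\exp\{-cT^{1/k}\}$ for some $c$.

While only those outputs have been used, the sample standard deviations in scenario 1 are at most one, so $\tilde S_{1j}\ge m_{1j}>0$. If scenario 1 is selected, the chosen decision $j$ has the smallest $\tilde S_{1j}$, and

$$
l^{-2k}\le RPSC_{1j}\le(1+\tilde S_{1j}^2)^{-k}<m_{1j}^{-2k}.
$$

Thus $m_{1j}<l$, and the algorithm never goes beyond the outputs specified by $E'$. On $E\cap E'$, scenario 1 is misclassified and all other scenarios are classified correctly. $\square$

## 5. Numerical examples

The figures below are direct calculations. No simulation experiments were run.

### 5.1. Example 1: Speed-up over equal allocation

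Suppose that every scenario has $k$ decisions. Consider the configurations satisfying Assumption B with $P^*\ge p$, where $np$ is an integer less than $n$. Put $c=n[p+k(1-p)]$.

By Theorem 4.8(1), the worst-case error exponent of Leader-2S on this class is at least $\gamma(c+k-1)$. Apply Theorem 4.8(2) to a pattern with $np+1$ exceeding scenarios. It shows that no procedure does better than $\gamma(c-k+1)$, even if it knows $p$ and $\delta$. Equal allocation has worst-case exponent $\delta^2/(2N)$.

Ratios of these exponents are asymptotic speed-up factors. The table uses $n=500$ and $k=20$, the dimensions of the first experiment of Wang et al. (2023).

| $p$ | Guaranteed by Leader-2S | Upper limit for any procedure |
|---|---|---|
| 0.1 | 4.40 | 4.43 |
| 0.5 | 7.58 | 7.65 |
| 0.9 | 27.19 | 27.92 |

On each of these classes, Leader-2S is within 3% of the best exponent without knowing $p$ or $\delta$.

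### 5.2. Example 2: Asymmetric outputs

Symmetry cannot simply be dropped from Theorem 4.5. Take two decisions with Bernoulli outputs, whose success probability is $4/7$ if good and $1/7$ if bad. When $I=1$, let exactly one uniformly chosen decision be good.

The likelihood ratio $o_j$ of decision $j$ is multiplied by 4 after a success and by $1/2$ after a failure, and the leader is the decision with the larger $o_j$. Criterion (7) with $c=5/4$ asks us to maximize $E_0(o_1+o_2-5/2)^+$.

Take $m_0=0$ and a budget of three, and suppose that the first replication fails. The state is then $(1,1/2)$. Following the leader twice has value $14/49$. Simulating the trailing decision once and then following the leader has value $(6.5+6\times1.75)/49=17/49$, which is strictly larger.

## 6. Conclusions

With two symmetric performance levels and a fixed budget per scenario, no look-ahead improves on simulating the leader. For normal outputs with known variances, this is what the first two cases of the OCBA-2S score already do. The third case can destroy exponential convergence. Replacing it gives a simpler procedure with the minimax error exponent over a normal indifference zone.

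We have not proved that the choice between scenarios is exactly optimal at a finite budget. For that choice, our guarantees concern the error exponent. The exact results also use a Bayes or likelihood-ratio estimate, whereas Algorithm 1 reports a simple count. Exact allocation across scenarios, unknown variances, and a description of the asymmetric output laws for which the leader rule remains optimal are left for future work.

## References

- Banks, J. S., & Sundaram, R. K. (1992). A class of bandit problems yielding myopic optimal strategies. *Journal of Applied Probability*, 29, 625–632.
- Berlekamp, E. R. (1964). *Block coding with noiseless feedback*. Ph.D. thesis, MIT.
- Blackwell, D. (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24, 265–272.
- Broadie, M., Du, Y., & Moallemi, C. C. (2011). Efficient risk estimation via nested sequential simulation. *Management Science*, 57, 1172–1194.
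- Castañón, D. A. (1995). Optimal search strategies in dynamic hypothesis testing. *IEEE Transactions on Systems, Man, and Cybernetics*, 25, 1130–1138.
- Castro, R. M. (2014). Adaptive sensing performance lower bounds for sparse signal detection and support estimation. *Bernoulli*, 20, 2217–2246.
- Degenne, R. (2023). On the existence of a complexity in fixed budget bandit identification. In *Conference on Learning Theory*.
- Ernst, P. A., Rogers, L. C. G., & Zhou, Q. (2020). When is it best to follow the leader? *Stochastic Processes and their Applications*, 130, 3394–3407.
- Feldman, D. (1962). Contributions to the "two-armed bandit" problem. *Annals of Mathematical Statistics*, 33, 847–856.
- Gittins, J. C., & Jones, D. M. (1974). A dynamic allocation index for the sequential design of experiments. In *Progress in Statistics* (pp. 241–266). North-Holland.
- Kaufmann, E., Koolen, W. M., & Garivier, A. (2018). Sequential test for the lowest mean: From Thompson to Murphy sampling. In *Advances in Neural Information Processing Systems*.
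- Komiyama, J., Tsuchiya, T., & Honda, J. (2022). Minimax optimal algorithms for fixed-budget best arm identification. In *Advances in Neural Information Processing Systems*.
- Li, Z., & Cheung, W. C. (2026). Closing the gap on the sample complexity of 1-identification. arXiv:2601.15620.
- Liu, Y., Pedrielli, G., Li, H., Lee, L. H., Chen, C. H., & Shortle, J. F. (2019). Optimal computing budget allocation for stochastic $N-k$ problem in the power grid system. *IEEE Transactions on Reliability*, 68, 778–789.
- Locatelli, A., Gutzeit, M., & Carpentier, A. (2016). An optimal algorithm for the thresholding bandit problem. In *International Conference on Machine Learning*.
- Nitinawarat, S., Atia, G. K., & Veeravalli, V. V. (2013). Controlled sensing for multihypothesis testing. *IEEE Transactions on Automatic Control*, 58, 2451–2464.
- Rodman, L. (1978). On the many-armed bandit problem. *Annals of Probability*, 6, 491–498.
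- Tchen, A. H. (1980). Inequalities for distributions with given marginals. *Annals of Probability*, 8, 814–827.
- Torgersen, E. (1991). *Comparison of statistical experiments*. Cambridge University Press.
- Vijayan, S. (2025). Towards minimax optimal algorithms for active simple hypothesis testing. arXiv:2504.19014.
- Wang, T., Xu, J., Hu, J. Q., & Chen, C. H. (2023). Efficient estimation of a risk measure requiring two-stage simulation optimization. *European Journal of Operational Research*, 305, 1355–1365.
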